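# Can a third sample separate two equal samples? Error rates of relevance analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance analysis compares each pair among $k$ samples by counting the edges that join them on one path through the pooled data. We ask whether the pairs singled out by its minimum statistic can be declared different, as in Tukey's test, when only some samples share a distribution. We consider a fixed number $k\ge3$ of independent samples with densities, comparable sizes and total size $N$, under the Euclidean cost. In dimension one, the largest familywise error rate over all distributions tends to the nominal level. In every dimension $d\ge2$ it tends to one, for both the greedy and the shortest Hamiltonian path, along distributions that depend on $N$. For the greedy path, suppose that two equal samples make up a limiting fraction below one half of the data and that $2\le d\le\log N$. Then the smallest ratio of their expected edge count to its null value is $e^{-\Theta(d)}$. The upper bound uses algebraic geometry codes. Deleting the other samples from the path before counting restores error control in finite samples and in any dimension.

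## 1 Introduction

A $k$-sample test is seldom the end of an analysis. Once the samples are known to differ, we want to know which ones differ. Shi (2021) proposed relevance analysis as a high-dimensional counterpart of Tukey's pairwise comparisons and gave two applications.

**Microarray data:** One path is drawn through 801 expression profiles from five tumor types. Ten standardized edge counts describe how the types are related.

**Functional magnetic resonance imaging data:** One path is drawn through images taken before, during and after a stimulus. A significant minimum statistic is attributed to a change between the first two periods.

### 1.1 Problems

Each score concerns two samples, but the path depends on all of them. Its reference distribution assumes that all $k$ distributions are equal. If $F_1=F_2\ne F_3$, observations from the third sample may come between those from the first two, and the resulting shortage of edges would be read as a difference.

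There is a reason to expect that this cannot happen. When the densities are nearly constant along each edge, the ratio of the count to its null mean is about $\int f_1^2/\bar f\ge1$, where $\bar f$ is the pooled density. A different third sample should therefore push two equal samples together. Our problem is to decide whether this protection holds for all distributions and, if not, how much of the count can be lost.

### 1.2 Literature review

The runs test of Wald and Wolfowitz (1940) was extended to spanning trees by Friedman and Rafsky (1979) and to Hamiltonian paths by Biswas et al. (2014). Multisample edge-count tests were developed by Shi (2021), Mukherjee et al. (2022) and Song and Chen (2022). All are calibrated under equality of all the distributions.

For two fixed densities in a fixed dimension, Henze and Penrose (1999) found the limiting count on the spanning tree. Ghoshal et al. (2026) give the same limit for greedy and shortest paths. These limits suggest the integral above, but they are not uniform in the distributions. An excess of between-sample edges is known to occur for trees and nearest neighbor graphs, whose degrees vary (Chen and Friedman, 2017; Bhattacharya, 2020). A path has no vertices of high degree, so it needs a different explanation.

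The closest earlier question concerns ranks. Oude Voshaar (1980) showed that pairwise comparisons based on a joint ranking can exceed their level when only some distributions are equal, already on the line. Ranking each pair separately avoids this (Steel, 1960; Dwass, 1960). We know of no corresponding analysis for edge counts.

Our high-dimensional examples borrow from geometry. Point sets that are closer to each other than to themselves appear in the study of contact dimension (Frankl and Maehara, 1988). Karthik and Manurangsi (2019), following Dumer et al. (2003), build such sets in logarithmic dimension from algebraic geometry codes. We use their idea and add a covering property that controls the greedy path.

### 1.3 Contributions

Under the standing assumptions below, our contributions are as follows.

1. The pairwise rule has asymptotically correct familywise error, uniformly over distributions, if and only if $d=1$. For each $d\ge2$ its worst-case error tends to one. This holds for the greedy and the shortest path.
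2. For the greedy path, no choice of the other samples reduces the expected count between two equal samples by more than a factor exponential in $d$. An exponential reduction is possible when $2\le d\le\log N$ and the two samples have total limiting proportion below $1/2$.
3. A modified score, computed from the same path, controls the familywise error in finite samples.

Throughout, $k\ge3$ is fixed. The samples $G_1,\ldots,G_k$ are independent, and $G_a$ consists of $n_a\ge2$ independent observations from a distribution $F_a$ with a density on $\mathbb R^d$. The distributions may depend on $N=\sum_an_a$. In asymptotic statements, $p_a=n_a/N\to\pi_a>0$. The cost is the Euclidean distance $|x-y|$ unless stated otherwise. Positive constants $c,C$ depend only on $\pi_1,\ldots,\pi_k$ and may change between lines. We write $P_{\rm all}$ for a uniformly random arrangement of the labels along the path.

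Section 2 studies the error rates and counts. Section 3 gives the modified score, and Section 4 is a discussion. The longer proofs are in the Appendix.

## 2 Edge-count statistics

The *shortest path* is the Hamiltonian path of least total cost. The *greedy path*, used by Biswas et al. (2014) and Shi (2021), examines all pairs in increasing order of cost. It accepts a pair as an edge unless this creates a cycle or a vertex of degree three. Ties are broken without using the labels.

At any stage of the greedy algorithm, we call the connected components *fragments* and the points of degree less than two *open*.

**Lemma 1.** If a pair has been examined and both its points are still open, they are the two ends of one fragment. Hence, if every pair inside a set is shorter than every pair leaving it, the set becomes one fragment before any pair leaving it is examined.

Indeed, such a pair was either accepted or rejected for closing a cycle. For the second statement, apply the first to ends of two different fragments of the set.

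Let $S_{ab}$ be the number of edges joining $G_a$ to $G_b$. By Lemma 1 of Shi (2021), its mean and variance under $P_{\rm all}$ satisfy
$$
e_{ab}=\frac{2n_an_b}{N},\qquad \frac{\sigma_{ab}^2}{N}\to2\pi_a\pi_b(1-\pi_a-\pi_b+2\pi_a\pi_b)>0.
$$
The relevance score is $z_{ab}=(S_{ab}-e_{ab})/\sigma_{ab}$. When all distributions are equal, the scores have a joint normal limit $(W_{ab})$; Section 5.1 includes a proof. For $0<\alpha<1$, let $\underline z_\alpha$ be the $\alpha$-quantile of $\min_{a<b}W_{ab}$. This is the critical value of Shi's minimum statistic with weights $1/\sigma_{ab}$.

The *pairwise rule* declares $F_a\ne F_b$ when $z_{ab}\le\underline z_\alpha$. Its familywise error rate is
$$
\mathrm{FWER}=P\{z_{ab}\le\underline z_\alpha\text{ for some }a<b\text{ with }F_a=F_b\}.
$$

**Example 1.** Let $k=3$, $n_3\ge n_1+n_2+2$, $d=2m$ and $N/\sqrt d\to0$, which is the growth regime of Shi (2021). Let $u_1,\ldots,u_m$ be the standard basis vectors of $\mathbb R^m$ minus their average. With $J$ uniform, draw observations of $G_1$ and $G_2$ as $(u_J,0)$ and observations of $G_3$ as $(0,u_J)$. Add noise uniform on a ball of radius $d^{-3}$.

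With probability tending to one, no index is repeated. Apart from the noise, distances between $G_1\cup G_2$ and $G_3$ are then $\sqrt{2-2/m}$, and all others are $\sqrt2$. The total effect of the noise on a path is of smaller order than this gap. The shortest path therefore gives every point of $G_1\cup G_2$ two neighbors in $G_3$.

So does the greedy path. Otherwise some point of $G_1\cup G_2$ is open after the shorter pairs have been examined. By Lemma 1, at most one point of $G_3$ is then open, which forces $2(n_3-1)\le2(n_1+n_2)$, a contradiction.

Thus $S_{12}=0$, $S_{13}=2n_1$ and $S_{23}=2n_2$. For large $N$, the rule rejects the only true hypothesis and accepts both false ones.

### 2.1 One dimension

On the line, both paths visit the observations in sorted order. In any dimension, Shi's average cost $d^{-1}|\sum_jx_j-\sum_jy_j|$ likewise sorts them by their coordinate sums.

**Theorem 1.** Let $d=1$, or let $d$ be arbitrary and use the average cost. Then
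$$
\sup_{F_1,\ldots,F_k}\mathrm{FWER}\to\alpha.
$$
Moreover, for all large $N$, $E S_{ab}\ge e_{ab}-C\log N$ whenever $F_a=F_b$.

No smoothness is assumed, so the densities may oscillate between neighboring observations. The proof reads the labels from left to right. It shows that any predictability of the next label produces a positive drift in the count between equal samples.

### 2.2 Two or more dimensions

**Theorem 2.** Fix $d\ge2$. There are distributions $F_1=F_2$ and $F_3=\cdots=F_k$, depending on $N$, such that for both the greedy and the shortest path,
$$
P\{S_{12}\le(1-c)e_{12}\}\to1.
$$
Consequently $z_{12}\to-\infty$ in probability, and $\sup_{F_1,\ldots,F_k}\mathrm{FWER}\to1$.

No fixed critical value repairs the rule. The construction colors the corners of many squares alternately. A path through three corners of a square follows two sides, and so changes color twice.

### 2.3 The smallest expected count

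For the greedy path, define
$$
\rho_{N,d}=\inf\{E S_{12}/e_{12}:F_1=F_2\},
$$
where the infimum is over all $k$ distributions. By Theorem 1, $\rho_{N,1}\to1$. A lower bound in any dimension comes from a deterministic fact.

**Lemma 2.** Let $\Xi\subset\mathbb R^d$ be finite and non-empty. Then $\mathbb R^d\setminus\Xi$ can be partitioned into at most $3000^d|\Xi|$ Borel sets with the following property. Any two distinct points $x,y$ of the same set are adjacent on the greedy path through $\Xi\cup\{x,y\}$.

**Theorem 3.** For the greedy path:

1. $\rho_{N,d}\ge6000^{-d}$ for all sample sizes and all $d$.
2. If $\pi_1+\pi_2<1/2$, there is $N_0$ such that $\rho_{N,d}\le e^{-c\min(d,\log N)}$ for all $N\ge N_0$ and $d\ge2$.

Under the condition of part 2, $-\log\rho_{N,d}$ is therefore of exact order $d$ for $2\le d\le\log N$. A dimension of order $\log N$ is necessary and sufficient for losing a power of $N$. Some condition on the proportions is needed, since every path has at least $2(n_1+n_2)-N-1$ edges inside $G_1\cup G_2$.

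## 3 Reduced paths and power

For each pair $a<b$, delete from the path all observations outside $G_a\cup G_b$ and keep the order of the rest. Let $\tilde S_{ab}$ count the changes of label in this sequence. Using the two-sample moments, put
$$
\tilde e_{ab}=\frac{2n_an_b}{n_a+n_b},\qquad
\tilde z_{ab}=\frac{\tilde S_{ab}-\tilde e_{ab}}{\{\tilde e_{ab}(\tilde e_{ab}-1)/(n_a+n_b-1)\}^{1/2}}.
$$
Let $\tilde z_\alpha=\sup\{x:P_{\rm all}(\min_{a<b}\tilde z_{ab}<x)\le\alpha\}$, which depends only on $\alpha$ and the sample sizes. Declare $F_a\ne F_b$ when $\tilde z_{ab}<\tilde z_\alpha$. This is the principle of Steel (1960) and Dwass (1960), applied to the order given by the pooled path.

**Theorem 4.** Suppose the path is computed without using the labels.

1. The modified rule has familywise error at most $\alpha$ for all sample sizes, dimensions and distributions.
2. If the full path has $o_p(N)$ edges joining samples with unequal distributions, then every unequal pair is declared different with probability tending to one.

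The condition in part 2 holds, in particular, when the bound $S_{ab}\le2$ of Shi's Theorem 3 holds for all unequal pairs.

## 4 Discussion

On the line, the other samples can reduce the expected count between two equal samples by at most $O(\log N)$. In the plane they can remove a fixed fraction of it, and in high dimension they can remove all of it. The validity of Shi's tests for the hypothesis that all distributions are equal is not affected.

Our counterexamples depend on $N$, and the fraction obtained in the plane is small. They rule out a distribution-free guarantee, but they do not show failure for fixed smooth densities. We have not determined the best exponential constant in Theorem 3, or whether that theorem holds for the shortest path.

## 5 Appendix

We use McDiarmid's (1989) inequality: if changing one of $m$ independent arguments changes $f$ by at most $L$, then each of $P(f-Ef\ge s)$ and $P(f-Ef\le-s)$ is at most $\exp\{-2s^2/(mL^2)\}$.

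### 5.1 Proof of Theorem 1

It suffices to take $d=1$, because the coordinate sums have densities. Let $T_1<\cdots<T_N$ be the observations and $L_i$ their labels. Let $\mathcal F_i$ be generated by $(T_j,L_j)_{j\le i}$, and let $r_i^a$ count the labels $a$ after position $i$. Given $\mathcal F_i$, the remaining observations are distributed as independent variables, $r_i^a$ of them from $F_a$ conditioned to exceed $T_i$. Put
$$
\xi_i^a=I(L_i=a)-p_a,\qquad h_i^a=E(\xi_{i+1}^a\mid\mathcal F_i).
$$
Fix $a\ne b$ with $F_a=F_b$, and write
$$
v_i=\{(h_i^a)^2+(h_i^b)^2\}^{1/2},\qquad V=\sum_{i=0}^{N-1}v_i^2.
$$
For $1\le i<N$, define
$$
\begin{aligned}
D_{i+1}&=\xi_i^a(\xi_{i+1}^b-h_i^b)+\xi_i^b(\xi_{i+1}^a-h_i^a),\\
Y_i&=\xi_i^ah_i^b+\xi_i^bh_i^a-h_i^ah_i^b-h_{i-1}^ah_{i-1}^b.
\end{aligned}
$$
Since $\sum_{i=1}^N\xi_i^a=0$, expanding the count gives
$$
S_{ab}-e_{ab}=\sum D_i+\sum Y_i+2\sum_{i=0}^{N-1}h_i^ah_i^b+O(1).\tag{1}
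$$
The $D_i$ are martingale differences, and $\sum Y_i^2\le CV$.

*Step 1: the $Y_i$ are nearly martingale differences.* Condition on $\mathcal F_{i-1}$. Let $U$ be the conditional survival function of $T_i$ evaluated at $T_i$, so that $U$ is uniform. Put
$$
\phi_a(u)=E(\xi_i^a\mid U=u),\qquad \psi_a(u)=\frac1u\int_0^u\phi_a.
$$
We use the identity $(u\psi_a\psi_b)'=\phi_a\psi_b+\phi_b\psi_a-\psi_a\psi_b$, which also underlies the isometry used by Efron and Johnstone (1990). Integrating it over $(0,1)$ gives
$$
E\{\xi_i^a\psi_b(U)+\xi_i^b\psi_a(U)-\psi_a(U)\psi_b(U)\mid\mathcal F_{i-1}\}=h_{i-1}^ah_{i-1}^b.
$$

Consider independent variables, $r_{i-1}^j$ of them from each $F_j$ conditioned to exceed $T_i$. The probability that the smallest has label $a$ is $p_a+\psi_a(U)$. After removing one variable with label $L_i$, this probability is $p_a+h_i^a$. By symmetry, the removed variable is the smallest with probability at most $\delta_i=1/r_{i-1}^{L_i}$. Thus $|\psi_a(U)-h_i^a|\le\delta_i$, and likewise for $b$. It follows that
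$$
E\sum_i|E(Y_i\mid\mathcal F_{i-1})|\le4E\sum_i\delta_i\le4k(1+\log N).\tag{2}
$$

*Step 2: the drift is positive up to a logarithmic error.* Let $H_i=P(L_{i+1}\in\{a,b\}\mid\mathcal F_i)$. Because $F_a=F_b$, this probability is divided between $a$ and $b$ in proportion to $r_i^a$ and $r_i^b$. Hence
$$
p_bh_i^a-p_ah_i^b=H_i\beta_i,\qquad \beta_i=(p_a+p_b)\frac{r_i^a}{r_i^a+r_i^b}-p_a,
$$
with $\beta_i=0$ if no such labels remain. The labels of $G_a\cup G_b$ appear in uniformly random order. The proportion of $a$ among the last $r$ of them has mean $p_a/(p_a+p_b)$ and variance at most $1/r$. Therefore
$$
E\sum_iH_i^2\beta_i^2\le E\sum_iI(L_{i+1}\in\{a,b\})\beta_i^2\le1+\log N.
$$
Now $2p_ap_bh_i^ah_i^b=p_b^2(h_i^a)^2+p_a^2(h_i^b)^2-H_i^2\beta_i^2$. So, for a constant $c_0>0$,
$$
2\sum_ih_i^ah_i^b\ge c_0V-\zeta_0,\qquad \zeta_0\ge0,\quad E\zeta_0\le C\log N.\tag{3}
$$
Taking expectations in (1) proves the bound on $ES_{ab}$.

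*Step 3: coupling with independent labels.* Using an independent uniform variable at each step, construct $L_i'$ so that, given the past, it has distribution $(p_1,\ldots,p_k)$ and is maximally coupled with $L_i$. Add these uniforms to the filtration; this changes none of the conditional expectations above. The $L_i'$ are independent and identically distributed, and one sequence serves for all pairs.

Put $\xi_i'^a=I(L_i'=a)-p_a$ and
$$
D_{i+1}'=\xi_i'^a\xi_{i+1}'^b+\xi_i'^b\xi_{i+1}'^a,\qquad Q_{ab}=\sum D_i'.
$$
Let $\Delta_i=|\xi_i^a-\xi_i'^a|+|\xi_i^b-\xi_i'^b|$. By maximality of the coupling, its conditional mean given the past is $|h_{i-1}^a|+|h_{i-1}^b|\le2v_{i-1}$. Also,
$$
(D_{i+1}-D_{i+1}')^2\le C(\Delta_i+\Delta_{i+1}+v_i).\tag{4}
$$

Let $Z_i$ be any adapted variables, with conditional means $m_i$ given the past, and let $\lambda>0$ satisfy $|\lambda Z_i|\le1/2$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, successive conditioning gives $E\exp\{-\lambda\sum(Z_i-m_i+\lambda Z_i^2)\}\le1$. Thus
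$$
\sum Z_i\ge\sum m_i-\lambda\sum Z_i^2-\zeta,\qquad \zeta\ge0,\quad E\zeta\le1/\lambda.\tag{5}
$$
Taking $Z_i=-\Delta_i$ and $\lambda=1/4$ gives $\sum\Delta_i\le4\sum v_i+2\zeta$, where $\sum v_i\le\sqrt{NV}$.

Next apply (5) with $\lambda=N^{-1/3}$ to $Y_i$ and to $D_i-D_i'$. Together with (1)–(4), this gives
$$
S_{ab}-e_{ab}\ge Q_{ab}+c_0V-C\lambda V-C\lambda\sqrt{NV}-\zeta_1,
$$
where $\zeta_1\ge0$ and $E\zeta_1\le CN^{1/3}$. For large $N$, the three terms containing $V$ sum to at least $-C\lambda^2N=-CN^{1/3}$. Hence, uniformly in the distributions and simultaneously for all equal pairs,
$$
z_{ab}\ge Q_{ab}/\sigma_{ab}-O_p(N^{-1/6}).\tag{6}
$$

*Step 4: the limit.* The joint law of the $Q_{ab}$ depends only on the sample sizes. They are sums of bounded, centered, 1-dependent variables, and $\operatorname{Var}Q_{ab}/\sigma_{ab}^2\to1$. So $(Q_{ab}/\sigma_{ab})$ has a centered normal limit with unit variances.

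When all distributions are equal, $h_i^a=r_i^a/(N-i)-p_a$, so $EV=O(\log N)$. Then (2) gives $E|\sum Y_i|=O(\log N)$, and (4) gives $E(\sum D_i-Q_{ab})^2=O(\sqrt{N\log N})$. By (1), the scores have the same limit as $(Q_{ab}/\sigma_{ab})$, which is therefore $(W_{ab})$.

The minimum of the $W_{ab}$ has no atoms. So (6) gives $\limsup_N\sup\mathrm{FWER}\le\alpha$, and equal distributions attain $\alpha$ in the limit. ∎

### 5.2 Proof of Theorem 2

*Construction.* Let $M=10N$ and $\nu=1/10$. In the first two coordinates, place $M$ squares with corners $(jN^2,0)+u$, where $1\le j\le M$ and $u\in\{0,1\}^2$. Give square $j$ an independent uniform sign $s_j$, and give its corner $u$ the color $\chi=s_j(-1)^{u_1+u_2}$.

Put $p=p_1+p_2$, $\theta_1=\theta_2=1-p$ and $\theta_a=-p$ for $a\ge3$. Given the signs, $F_a$ selects a corner of color $\chi$ with probability $(1+\theta_a\chi)/(4M)$ and adds noise uniform on a ball of radius $N^{-2}$.

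We first replace the sample sizes by independent Poisson variables with means $n_a$. Since $\sum p_a\theta_a=0$, the unlabeled points are independent of the signs. The squares receive independent Poisson$(\nu)$ numbers of points, at uniform corners. Given the points and signs, the labels are independent, and $x$ has label $a$ with probability $p_a\{1+\theta_a\chi(x)\}$.

Call an event *overwhelming* if its complement has probability smaller than every power of $1/N$. It is overwhelming that the number of points is within $N^{2/3}$ of $N$ and that no square has more than $\log N$ points. We work on this event.

*The paths.* We claim that both paths visit each square in one stretch. We also claim the following for each square with three points, except possibly the first and last occupied squares. The ends of the stretch are diagonally opposite if three corners are occupied, and are at different corners if two are occupied.

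For the greedy path, this follows from Lemma 1 and the fact that the longest side of a triangle is omitted.

For the shortest path, note that any path has length $N^2\sum|j_{i+1}-j_i|+O(N)$, where $j_i$ is the square of its $i$th point. The shortest path must therefore visit the squares monotonically, say from left to right. An edge from corner $u$ of square $j$ to corner $u'$ of square $j'>j$ has length $(j'-j)N^2+u_1'-u_1+O(N^{-2})$. So the order $(u,v,w)$ inside an interior three-point square minimizes, up to $O(N^{-2})$,
$$
u_1+|u-v|+|v-w|-w_1=\text{perimeter}-\{|u-w|+w_1-u_1\}.
$$
With the better orientation, the term in braces is $\sqrt2+1$ for a diagonal, $2$ or $1$ for a side, and $0$ for a repeated corner. This proves the claim.

*The colors.* Consider the sum of $\chi(x)\chi(y)$ over the edges inside one square. It does not depend on the sign of the square. With two points its mean is zero. With three points, it is the sum over all three pairs, which has mean zero, minus the product of the colors of the ends.

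Three points occupy one, two or three corners with probabilities $4/64$, $36/64$ and $24/64$. Under the rule just proved, the product for the ends has conditional mean $1$, $-1/3$ and $1$, respectively. The sum therefore has mean $-1/4$.

With four or more points, we bound the sum by the number of points. Apart from the two exceptional squares, the sums are thus bounded above by independent, identically distributed variables with exponential moments and mean at most
$$
-e^{-\nu}\nu^3/24+\nu^4/6<-\nu^3/50.
$$
By Chernoff's bound, it is overwhelming that the total over all squares is at most $-N\nu^2/60$.

Given the points, two further sums have mean zero over the signs. One is the sum of $\chi(x)\chi(y)$ over edges between squares. The other is the sum of $\chi(x)+\chi(y)$ over all edges. Changing one sign changes them by $O(\log N)$, so it is overwhelming that both are $O(N^{2/3})$.

Given the points and signs, $S_{12}$ has mean
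$$
2p_1p_2\sum_{\text{edges }xy}\{1+\theta_1\chi(x)\}\{1+\theta_1\chi(y)\},
$$
and changing one label changes it by at most two. It is therefore overwhelming that
$$
S_{12}\le e_{12}(1-\theta_1^2\nu^2/60)+O(N^{2/3}).\tag{7}
$$

The event that all Poisson sizes equal their means is independent of the signs and has probability at least $cN^{-k/2}$. So (7) remains overwhelming with the original sizes. For each $N$, fix signs for which the probability that (7) fails for either path is no larger than its average. ∎

### 5.3 Proof of Lemma 2

The two cases below resemble those in approximate Voronoi diagrams (Har-Peled, 2001). We use the fact that a ball of radius $R$ can be covered by $(1+2R/r)^d$ balls of radius $r$. It suffices to construct a cover, which can then be made disjoint.

For $x\notin\Xi$, let $z(x)$ be its nearest point in $\Xi$, with ties broken in a fixed order, and put $r(x)=|x-z(x)|$.

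*Case 1: some $w\in\Xi$ has $r(x)/10<|w-z(x)|\le10r(x)$.* Order $\Xi$ as $z_1,z_2,\ldots$, each point being farthest from the set of its predecessors. Let $t_i$ be that distance, with $t_1=\infty$; the $t_i$ are non-increasing. Put $s=|w-z(x)|$.

Every point of $\Xi$ is within $s/3$ of $\{z_i:t_i>s/3\}$. This set therefore contains two distinct points within $s/3$ of $z(x)$ and of $w$. The later of the two, say $z_i$, has $s/3<t_i\le5s/3$. Hence
$$
|x-z_i|\le r(x)+4s/3<34t_i,\qquad r(x)>t_i/20.
$$
For each $i\ge2$, cover the ball of radius $34t_i$ about $z_i$ by $2721^d$ balls of radius $t_i/40$. Intersect each with $\{x:r(x)>t_i/20\}$. These sets cover Case 1. Two points of one set are strictly nearer to each other than to $\Xi$, so the algorithm joins them.

*Case 2: there is no such $w$.* Let $K(x)$ consist of the points of $\Xi$ within $r(x)/10$ of $z(x)$. Its diameter is at most $r(x)/5$, and its distance from the rest of $\Xi$ exceeds $9r(x)$.

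Two such sets $K,K'$ are nested or disjoint. Otherwise, points $u\in K\cap K'$, $v\in K\setminus K'$ and $v'\in K'\setminus K$ would satisfy both $|u-v|<|u-v'|$ and $|u-v'|<|u-v|$. So there are at most $2|\Xi|$ such sets.

Choose $z_K\in K$ for each of them, and cover the unit sphere by $9^d$ sets of diameter at most $1/2$. Group the points $x$ by $K=K(x)$ and by the set containing the direction of $x-z_K$.

Let $x,y$ be in one group, with $a=|x-z_K|\le b=|y-z_K|$. Since $\operatorname{diam}K\le a/5$,
$$
|x-y|\le b-a/2<b-a/5\le r(y).
$$
Thus $y$ is isolated when the pair $xy$ is examined. Every point of $\Xi\setminus K$ is farther than $9r(y)$ from $y$, and hence farther than $|x-y|$ from $x$. So all earlier edges at $x$ lead into $K$.

By Lemma 1, $K$ is one fragment before any such edge is examined. Therefore $x$ has at most one earlier edge, and $xy$ is accepted.

The total number of sets is at most $(2721^d+2\cdot9^d)|\Xi|\le3000^d|\Xi|$. ∎

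### 5.4 Proof of Theorem 3

For part 1, take one observation from $G_1$ and one from $G_2$, and condition on the set $\Xi$ of all the others. The two observations are independent with the same distribution. By Lemma 2 and the Cauchy–Schwarz inequality, they fall in the same set with probability at least $1/(3000^dN)$. Summing over the $n_1n_2$ pairs proves part 1.

For part 2, we use the following consequence of the tower of Garcia and Stichtenoth (1996) and Goppa's construction (Stichtenoth, 2009). Let $\ell$ be a power of two, $q=\ell^2$, $g=\ell^j$ with $j\ge1$, and $m=(\ell-1)g$. For $\ell\ge4$ there is a code $\mathcal C\subset\mathbb F_q^m$ with $q^{m/2}$ words, any two of which agree in fewer than $m/2+g$ positions.

Put $\eta=1/(20\log q)$ and $\varepsilon=e^{-\eta^2m/2}$. Fix $\ell$ large, and then let $m$ be large. We then have
$$
g\le\eta m,\qquad 2q^g\le\varepsilon^{-2}.
$$
Let $t$ be the largest integer with $B:=\binom mtq^{m/2-t}\ge1$. At $m/2+\lceil9\eta m\rceil$, the binomial coefficient exceeds $e^{m/2}$ and the power of $q$ is at least $q^{-1}e^{-0.45m}$. Hence
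$$
m/2+g+8\eta m\le t<m.\tag{8}
$$
Write $A(x,y)$ for the number of positions in which two words agree.

*Step 1: large subsets of the code cover most words.* We show that if $U\subset\mathcal C$, $|U|\ge\varepsilon^2q^{m/2}$ and $y$ is uniform on $\mathbb F_q^m$, then
$$
P\Big\{\max_{x\in U}A(x,y)<t-2\eta m\Big\}\le\varepsilon^4.\tag{9}
$$
Let $\Phi$ count the pairs $(x,T)$ such that $x\in U$, $|T|=t$, and $y$ agrees with $x$ on $T$. Then $E\Phi\ge\varepsilon^2B$.

Condition on one such agreement, and take a $t$-set $T'$ with $|T'\setminus T|=i$. A codeword is determined by any $m/2+g$ positions. So at most $\max(1,q^{m/2+g-t+i})$ codewords agree with $x$ on $T\cap T'$. Each agrees with $y$ on $T'\setminus T$ with probability $q^{-i}$. The conditional mean of $\Phi$ is therefore at most
$$
Bq^g+\sum_i\binom ti\binom{m-t}iq^{-i}\le Bq^g+(1+1/\ell)^m\le2Bq^g.
$$
Thus $P(\Phi>0)\ge(E\Phi)^2/E\Phi^2\ge\varepsilon^2/(2q^g)\ge e^{-2\eta^2m}$.

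Changing one letter of $y$ changes $\max_{x\in U}A(x,y)$ by at most one. McDiarmid's upper tail bound shows that its mean is at least $t-\eta m$. The lower tail bound then gives (9).

*Step 2: the distributions.* Replace each letter by its indicator vector divided by $\sqrt2$. This gives a map $\iota$ into $\mathbb R^{qm}$ with $|\iota x-\iota y|^2=m-A(x,y)$.

Call $G_1\cup G_2$ red and the other samples blue. In $\mathbb R^{2qm}$, a red point is $(\iota x,0)$ with $x$ uniform on $\mathcal C$. A blue point is $(\iota y,w)$, where $y$ is uniform on $\mathbb F_q^m$ and $w$ is independently uniform on $\{\pm\sqrt{5\eta/q}\}^{qm}$. Note that $|w|^2=5\eta m$.

Call a pair *short* if its squared distance is below $m-t+7.5\eta m$. There are three kinds of pairs.

- By (8), red points with distinct words have squared distance at least $m-t+8\eta m$. A red pair is therefore short exactly when its words coincide, which has probability $q^{-m/2}$.
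- A blue pair has squared distance at least $m-t+8\eta m$ unless $A(y,y')>t$ or $\langle w,w'\rangle>\eta m$. The first event has probability at most $\binom m{t+1}q^{-t-1}<q^{-m/2}$. The second has probability at most $e^{-qm/50}\le q^{-m/2}$.
- A red and a blue point with $A(x,y)\ge t-2\eta m$ have squared distance at most $m-t+7\eta m$, so they form a short pair.

Suppose $2qm\le d$ and $q^{m/2}\le N$. Embed the construction in $\mathbb R^d$ and add noise uniform on a ball small enough to preserve these three statements.

Take $M=\lceil N/(\varepsilon q^{m/2})\rceil$ translated copies, so far apart that no pair between copies is short. Each observation chooses its copy uniformly. The mean number of points per copy, $\nu=N/M$, lies between $\varepsilon q^{m/2}/2$ and $\varepsilon q^{m/2}$.

*Step 3: few red points stay open.* Put $\kappa=(1-2\pi_1-2\pi_2)/5$ and $u=\lceil\varepsilon^2q^{m/2}\rceil$. For large $m$, $u\le3\varepsilon\nu\le\kappa\nu$.

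In one copy, let $N_r$ and $N_b$ be the numbers of red and blue points, and let $J$ count the short pairs of equal color. Then $EJ\le\nu^2q^{-m/2}\le\varepsilon\nu$. By the inequalities of Chebyshev and Markov, with probability at least $1-C\varepsilon$,
$$
N_b-N_r\ge4\kappa\nu,\qquad N_r+N_b\le2\nu,\qquad J\le\kappa\nu.\tag{10}
$$

Call the copy *good* if (10) holds and, for every set $U$ of $u$ red points with distinct words, fewer than $\kappa\nu$ blue points form no short pair with a point of $U$. Condition on the red points and on $N_b$, with $N_r+N_b\le2\nu$. By (9) and a union bound over red and blue subsets, the last requirement fails with probability at most $2^{2\nu}\varepsilon^{4\kappa\nu}\le e^{-\nu}$. So the copy is good with probability at least $1-C\varepsilon$.

Stop the greedy algorithm once all short pairs have been examined. In a good copy, the blue degrees sum to at most $2N_r+2J$. Hence at least $N_b-N_r-J\ge3\kappa\nu$ blue points are open.

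By Lemma 1, each open red point forms a short pair with at most one open blue point. If $u$ open red points had distinct words, at least $3\kappa\nu-u\ge2\kappa\nu$ blue points would form no short pair with them. This is impossible in a good copy. Repeated words are counted by $J$, so at most $u+J$ red points are open.

A red–red edge of the final path is either short or joins two red points that were open at this stage. The number of edges of the second kind is at most the total number of those open points. Applying the Cauchy–Schwarz inequality to the copies that are not good, we obtain
$$
ES_{12}\le M\big[u+2EJ+\{EN_r^2\cdot P(\text{not good})\}^{1/2}\big]\le CN\varepsilon^{1/2}.
$$

Successive admissible values of $m$ have ratio $\ell$. So the largest one with $2qm\le d$ and $q^{m/2}\le N$ is at least $c\min(d,\log N)$. This proves part 2 when $\min(d,\log N)$ exceeds a constant. For large $N$ only finitely many $d\ge2$ remain. Theorem 2 covers them after $c$ is decreased, since $S_{12}\le N$. ∎

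### 5.5 Proof of Theorem 4

Group the samples into classes of equal distributions, and condition on the set of points in each class. The path is then fixed, and the label sequences of the classes are independent uniform arrangements. They have the same joint law under $P_{\rm all}$.

When $F_a=F_b$, the count $\tilde S_{ab}$ depends only on the sequence of their class. The familywise error is therefore at most $P_{\rm all}(\min_{a<b}\tilde z_{ab}<\tilde z_\alpha)\le\alpha$.

Now let $F_a\ne F_b$. The changes counted by $\tilde S_{ab}$ span edge-disjoint stretches of the full path. Each stretch contains an edge joining samples with unequal distributions. Hence $\tilde S_{ab}=o_p(N)$, and $\tilde z_{ab}\to-\infty$ in probability. Chebyshev's inequality and a union bound give $\tilde z_\alpha\ge-k/\sqrt\alpha$, which proves part 2. ∎

## References

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Annals of Statistics* **48**, 2879–2903.

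Biswas, M., Mukhopadhyay, M. & Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika* **101**, 913–926.

Chen, H. & Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. *Journal of the American Statistical Association* **112**, 397–409.

Dumer, I., Micciancio, D. & Sudan, M. (2003). Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory* **49**, 22–37.

Dwass, M. (1960). Some k-sample rank-order tests. In *Contributions to Probability and Statistics*, 198–202. Stanford University Press.

Efron, B. & Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* **18**, 38–62.

Frankl, P. & Maehara, H. (1988). On the contact dimensions of graphs. *Discrete and Computational Geometry* **3**, 89–96.

Friedman, J. H. & Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Annals of Statistics* **7**, 697–717.

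Garcia, A. & Stichtenoth, H. (1996). On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory* **61**, 248–273.

Ghoshal, S., Dawn, T., Roy, A. & Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

Har-Peled, S. (2001). A replacement for Voronoi diagrams of near linear size. *Proceedings of FOCS*, 94–103.

Henze, N. & Penrose, M. D. (1999). On the multivariate runs test. *Annals of Statistics* **27**, 290–298.

Karthik C. S. & Manurangsi, P. (2019). On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. *Proceedings of ITCS*. arXiv:1812.00901.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Mukherjee, S., Agarwal, D., Zhang, N. R. & Bhattacharya, B. B. (2022). Distribution-free multisample tests based on optimal matchings with applications to single cell genomics. *Journal of the American Statistical Association* **117**, 627–638.

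Oude Voshaar, J. H. (1980). (k−1)-mean significance levels of nonparametric multiple comparisons procedures. *Annals of Statistics* **8**, 75–86.

Shi, X. (2021). Two edge-count tests and relevance analysis in k high-dimensional samples. arXiv:2107.00728.

Song, H. & Chen, H. (2022). New graph-based multi-sample tests for high-dimensional and non-Euclidean data. arXiv:2205.13787.

Steel, R. G. D. (1960). A rank sum test for comparing all pairs of treatments. *Technometrics* **2**, 197–207.

Stichtenoth, H. (2009). *Algebraic Function Fields and Codes*, 2nd ed. Springer.

Wald, A. & Wolfowitz, J. (1940). On a test whether two samples are from the same population. *Annals of Mathematical Statistics* **11**, 147–162.
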